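\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Tracking flows of laws with reduced-rank noise:\\ the optimal number of Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We determine how many Brownian motions a controlled equation needs in order to reproduce exactly, at every time, the laws of a given $\R^d$-valued It\^o process. The coefficients are only measurable and integrable, and solutions are understood in the weak sense. If the conditional noise covariance given the state is almost everywhere invertible, one Brownian motion is enough, in every dimension and without changing the conditional drift. Without this condition the optimal number is $\max\{1,d-1\}$: for $d\geq2$ we construct a martingale whose laws cannot be followed with fewer, whatever the drift. We also find the optimal number, with unchanged drift, for laws that are carried by a $C^{1,2}$ graph and are non-degenerate along it. Finally, we describe the curves of laws of a linear Wasserstein set-valued backward equation with scalar noise and random integrand. The description is complete for $d\leq2$, and in every dimension for Gaussian curves with invertible initial covariance.

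\section{Introduction}
Let $W$ be a scalar Brownian motion. Our starting point is the linear mean-field control system
\begin{equation}\label{MF}
\begin{aligned}
dX(t)={}&\big(A_1X(t)+A_2\E[X(t)]+B_1u(t)+B_2\E[u(t)]\big)dt\\
&+\big(C_1X(t)+C_2\E[X(t)]+D_1u(t)+D_2\E[u(t)]\big)dW(t),\qquad t\in[0,T],
\end{aligned}
\end{equation}
with $A_j,C_j\in\R^{d\times d}$ and $B_j,D_j\in\R^{d\times n}$. Goreac, Li and Zhang \cite{GLZ} proposed to prescribe only the law of $X(T)$. When $B_1=D_1=0$, $C_1=0$ and $\rank D_2=d$, they reach every normal law from a suitable initial point. The noise has rank at most one at each instant, so the eigen-directions of the target covariance are served one after the other. They associate with this problem a backward equation (BSDE) whose terminal datum is a law. They also point out, in \cite[Remark 5.2]{GLZ}, that one could allow a random integrand and constrain the law at \emph{all} times.

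Serving the directions in turn distorts the intermediate laws. A fast alternation makes the distortion small, but does not remove it. We therefore ask the following questions.
\begin{enumerate}
\item[\textbf{Q1.}] Can a scalar Brownian motion reproduce exactly, at all times, the laws of an It\^o process whose noise has full rank $d$?
\item[\textbf{Q2.}] What is the least number of Brownian motions that works for every It\^o process in $\R^d$?
\item[\textbf{Q3.}] Which curves of laws can be followed by \eqref{MF} and by the BSDE of \cite{GLZ}?
\end{enumerate}

\subsection{State of the art}
Exact controllability to random targets was introduced by Peng \cite{Peng}. Rank conditions for it are found in \cite{Gor,GLZ,AGW,SYZ} for mean-field systems, and in \cite{LW} for systems with several Brownian motions. These results concern the terminal time.

For the laws at all times, the basic results are the mimicking theorems of Gy\"ongy \cite{Gy} and of Brunick and Shreve \cite{BS}, and the superposition principle, see Trevisan \cite{Tr}. They replace the noise covariance by its conditional expectation given the state. This operation never lowers the rank. The usual passage from relaxed to ordinary controls requires a convex set of admissible coefficients, see Lacker \cite[Theorem 2.3]{La}, and the matrices of rank at most $r$, $1\leq r<d$, do not form a convex set.

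The rank of the noise can be read from a path; this is the Brownian dimension of Jacod, Lejay and Talay \cite{JLT}. Our problem is what the marginal laws say about it. For Brownian marginals this is related to the fake Brownian motions of Hamza and Klebaner \cite{HK}. The closest example we know is the planar fake Brownian motion of Pammer, Robinson and Schachermayer \cite{PRS}, which is driven by a scalar noise and relies on rotational symmetry. We are not aware of an earlier answer to \textbf{Q1} or \textbf{Q2} for general laws.

Several of our tools have classical origins. When only the drift of a non-degenerate diffusion is controlled, extreme occupation measures are known to come from non-randomized feedbacks, see \cite{Bo,ABG}. We use Douglas' criterion for extreme measures \cite{Do}, an integral representation of the type of \cite{WW}, and the rank bound of Barvinok \cite{Ba} and Pataki \cite{Pa}. Lemma \ref{Hess} is a relative of Lin's estimate of second derivatives \cite{Lin}, proved with the contact-set argument of Aleksandrov, Krylov and Tso \cite{Tso}. Unlike Lin's estimate, it assumes ellipticity only on a compact set of positive measure.

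\subsection{Structure of the paper and main contributions}
Section \ref{Sec2} defines flows of laws and their tracking. The coefficients of a flow are Borel and integrable, and the filtered space is part of the solution. Section \ref{Sec3} contains a Hessian estimate and the decompositions that follow from it. Sections \ref{Sec4} and \ref{Sec5} answer \textbf{Q1} and \textbf{Q2}. They give the following optimal numbers of Brownian motions for tracking with unchanged drift.
\begin{center}
\begin{tabular}{p{7.1cm}ll}
\hline
Flows in $\R^d$ & Optimal number & Theorem\\
\hline
non-degenerate & $1$ & \ref{ThOne}\\
non-degenerate along a $C^{1,2}$ graph of dimension $k$ and codimension $c$ & $\max\{r\leq k:\frac{r(r+1)}2\leq c+1\}$ & \ref{ThGraph}\\
arbitrary & $\max\{1,d-1\}$ & \ref{ThAll}\\
\hline
\end{tabular}
\end{center}
Thus a noise of full rank can always be replaced by a scalar one, whereas a noise of rank $d-1$ may admit no reduction at all. Section \ref{Sec6} applies these results to \textbf{Q3}. For \eqref{MF} we assume that the control acts fully on both drift and noise. For the BSDE we obtain a characterization when $d\leq2$, and a sufficient condition of non-degeneracy when $d\geq3$ (Theorem \ref{ThBSDE}). Gaussian curves with invertible initial covariance are characterized in every dimension, in the filtration used in \cite{GLZ} (Theorem \ref{ThGauss}).

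\section{Preliminaries}\label{Sec2}
We fix $T>0$. Transposition is denoted by $^*$, the cone of positive semidefinite matrices by $\mathcal S^d_+$, and the law of $\xi$ by $\PP_\xi$. For symmetric matrices, $M:N=\tr(MN)$. We write $|\cdot|$ for Euclidean norms and for Lebesgue measure, $\|\cdot\|$ for the operator norm, and $\Ball_R$ for the centered ball of radius $R$. A \emph{test function} is an element of $C_c^\infty((0,T)\times\R^d)$.

An \emph{It\^o process} with characteristics $(\beta,\alpha)$ is a continuous adapted process, on some filtered probability space, such that $X(t)-X(0)-\int_0^t\beta\,ds$ is a martingale with bracket $\int_0^t\alpha\,ds$ and
\[
\E\int_0^T\big(|\beta(t)|+|\alpha(t)|\big)dt<\infty .
\]
If $\alpha=ZZ^*$ with $Z$ progressively measurable and $\R^{d\times r}$-valued, the martingale equals $\int Z\,dW$ for an $r$-dimensional Brownian motion $W$ on an extension of the space \cite[Theorem II.7.1$'$]{IW}.

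\begin{definition}
A \emph{flow} is a triple $(\mu,b,a)$, where $(\mu_t)_{t\in[0,T]}$ is a weakly continuous curve of probability measures on $\R^d$, and $b$, $a$ are Borel functions of $(t,x)$ with values in $\R^d$ and $\mathcal S_+^d$. With the notations $\bar\mu=dt\,\mu_t(dx)$ and $L=b\cdot\nabla+\frac12a:D^2$, we require that
\begin{equation}\label{FP}
\int(|b|+|a|)\,d\bar\mu<\infty,\qquad \int(\partial_t\varphi+L\varphi)\,d\bar\mu=0\quad\text{for all test functions }\varphi .
\end{equation}
The flow is \emph{non-degenerate} if $\det a>0$, $\bar\mu$-a.e.
\end{definition}

By It\^o's formula, every It\^o process defines a flow through
\[
\mu_t=\PP_{X(t)},\qquad b(t,x)=\E[\beta(t)\mid X(t)=x],\qquad a(t,x)=\E[\alpha(t)\mid X(t)=x].
\]
The converse is the superposition principle \cite[Remark 2.3 and Theorem 2.5]{Tr}.

\begin{lemma}\label{Super}
A Borel curve of probability measures satisfying \eqref{FP} has a weakly continuous version. The identity in \eqref{FP} extends to bounded smooth $\varphi$ with bounded derivatives that vanish for $t$ near $0$ and $T$. Moreover, there is a probability on $C([0,T];\R^d)$ under which the canonical process has marginals $(\mu_t)$ and is an It\^o process with characteristics $b(t,X(t))$, $a(t,X(t))$.
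\end{lemma}

\begin{definition}
The flow $(\mu,b,a)$ is \emph{\textbf{tracked by $r$ Brownian motions}} if some filtered probability space carries an $r$-dimensional Brownian motion $W$, a progressively measurable $\R^{d\times r}$-valued $Z$ and an It\^o process $X$ such that
\begin{equation}\label{Track}
\begin{gathered}
dX(t)=b(t,X(t))dt+Z(t)dW(t),\qquad \PP_{X(t)}=\mu_t\ \text{ for every }t\in[0,T],\\
\E[Z(t)Z(t)^*\mid X(t)]=a(t,X(t))\ \text{ for a.e. }t,
\end{gathered}
\end{equation}
and, in addition, $|Z(t)|^2=\tr a(t,X(t))$, $dt\otimes d\PP$-a.e.
\end{definition}

\begin{remark}
The conditions on $Z$ say that the reduction of the rank costs nothing; for instance, $Z$ is bounded when $a$ is. Our lower bounds on $r$ do not use these conditions.
\end{remark}

We shall use two facts about Polish spaces. First, the disintegration of a probability on a product space has a version that is jointly Borel in the probability and in the conditioning variable. Second, a Borel subset of a product space admits a universally measurable selection over its projection. See \cite[Propositions 7.27 and 7.49]{BeS}. We refer to the second fact as \emph{measurable selection}.

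\section{Decomposition of flows}\label{Sec3}
\subsection{A Hessian estimate}
\begin{lemma}\label{Hess}
Let $(\mu,b,a)$ be a flow. Let $E\subset(0,T)\times\R^d$ be compact, with $\bar\mu(E)>0$ and $a\geq\lambda I_d$ on $E$ for some $\lambda>0$. Then there is a constant $C$ such that, for every test function $\varphi$,
\[
\min_E\|D^2\varphi\|\leq C\int|\partial_t\varphi+L\varphi|\,d\bar\mu .
\]
\end{lemma}
\begin{proof}
We first choose constants that do not depend on $\varphi$. Let $\theta=\bar\mu(E)$, and define $\kappa>0$ by $\kappa\int(1+|b|+|a|)d\bar\mu=\theta/4$. Take $R$ with $E\subset(0,T)\times\Ball_R$, and $\zeta\in C_c^\infty(\R^d;\R^d)$ with $\zeta(x)=x$ on $\Ball_{R+2}$. Take $\varrho>0$ so small that $\zeta_p=p\cdot\zeta$ satisfies
\[
|\zeta_p|\leq\theta/16,\qquad|\nabla\zeta_p|\leq\kappa,\qquad|D^2\zeta_p|\leq\kappa\qquad\text{for all }p\in\Ball_\varrho .
\]
Put $c_0=(\lambda/2)^d|\Ball_\varrho|\,\theta/8$, and fix an integer $N$ with $Nc_0>T|\Ball_{R+1}|$. By homogeneity, it is enough to show that no test function satisfies
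\begin{equation}\label{Absurd}
\min_E\|D^2\varphi\|>\frac2\lambda\qquad\text{and}\qquad N\int|\partial_t\varphi+L\varphi|\,d\bar\mu<\frac\theta4 .
\end{equation}
Suppose that $\varphi$ does.

\emph{Step 1. Regularization.} Let $\Lambda$ be such that the spatial supports of $\varphi$ and $\zeta$ lie in $(-\Lambda,\Lambda)^d$. We regard both functions as functions on the torus $\mathbb T=\R^d/(2\Lambda\mathbb Z)^d$. Let $\varepsilon\in(0,1)$ be so small that the support of $\varphi$ and the closed $\varepsilon$-neighborhood $E_\varepsilon$ of $E$ lie in $\{\varepsilon<t<T-\varepsilon\}$, and that $\|D^2\varphi\|>2/\lambda$ on $E_\varepsilon$.

For a finite measure $\nu$ on $[0,T]\times\R^d$, let $\nu_\varepsilon$ be its image on $[0,T]\times\mathbb T$, convolved in $(t,x)$ with a smooth probability density supported in the open ball of radius $\varepsilon$. For $0<\delta\leq1/|\mathbb T|$, define on $Q=[\varepsilon,T-\varepsilon]\times\mathbb T$ the smooth functions
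\[
\rho=\bar\mu_\varepsilon+\delta,\qquad \tilde b=\frac{(b\bar\mu)_\varepsilon}\rho,\qquad \tilde a=\frac{(a\bar\mu)_\varepsilon+\delta I_d}\rho,\qquad e=\frac{(\one_E\bar\mu)_\varepsilon}\rho ,
\]
and let $\tilde L=\tilde b\cdot\nabla+\frac12\tilde a:D^2$. This operator is uniformly elliptic, $\rho$ solves its Fokker--Planck equation, and $\int_{\mathbb T}\rho(t,x)dx\leq2$. Furthermore, $e$ vanishes outside $E_\varepsilon$, and
\[
0\leq e\leq1,\qquad \tilde a\geq\lambda eI_d,\qquad\int_Qe\rho=\theta .
\]
With a constant $C'$ depending only on $d$, $T$ and the $C^3$ norm of $\varphi$, we have
\begin{align*}
\int_Q(1+|\tilde b|+|\tilde a|)\rho&\leq\int(1+|b|+|a|)d\bar\mu+C'\delta|\mathbb T|,\\
\int_Q|\partial_t\varphi+\tilde L\varphi|\rho&\leq\int|\partial_t\varphi+L\varphi|d\bar\mu+C'\int\big(\varepsilon+\one_{\{|x|\geq\Lambda\}}\big)(1+|b|+|a|)d\bar\mu+C'\delta|\mathbb T| .
\end{align*}
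We take $\Lambda$ large, and then $\varepsilon$ and $\delta$ small. By \eqref{Absurd}, there is a smooth function $h$ on $Q$ with
\[
h\geq\kappa(1+|\tilde b|+|\tilde a|)+N|\partial_t\varphi+\tilde L\varphi|,\qquad\int_Qh\rho\leq\theta/2 .
\]

\emph{Step 2. Contact sets.} Let $\psi$ be the smooth solution of $\partial_t\psi+\tilde L\psi=e-h$ on $Q$ with $\psi(T-\varepsilon,\cdot)=0$. Integration against $\rho$ gives $\int_{\mathbb T}(\psi\rho)(\varepsilon,x)dx\leq-\theta/2$. Hence $\min\psi(\varepsilon,\cdot)\leq-\theta/4$. For $1\leq j\leq N$, set $w_j=\psi+j\varphi$ and
\[
\Gamma_j=\Big\{(t,x)\in E_\varepsilon:\ 0\leq\partial_tw_j\leq1,\ \ 0\leq D^2w_j\leq\tfrac2\lambda I_d\Big\}.
\]
We claim that $|\Gamma_j|\geq c_0$. Let $p\in\Ball_\varrho$ and $s\in(\theta/16,3\theta/16)$. The function $v=w_j+\zeta_p$ satisfies
\[
\partial_tv+\tilde Lv\leq e-\kappa,\qquad \min v(\varepsilon,\cdot)<-s<\min v(T-\varepsilon,\cdot).
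\]
Let $t$ be the last time at which $\min v(t,\cdot)=-s$, and let $x$ be a minimizer. At $(t,x)$ we have $\nabla v=0$, $D^2v\geq0$ and $\partial_tv\geq0$. Therefore
\[
0\leq\partial_tv+\tfrac12\lambda e\tr D^2v\leq e-\kappa .
\]
This forces $e(t,x)>0$. So $(t,x)\in E_\varepsilon$, and $\zeta_p$ is linear near $x$. The same inequality then shows that $(t,x)\in\Gamma_j$.

The map $\Phi_j=(-\nabla w_j,\ x\cdot\nabla w_j-w_j)$ sends this point to $(p,s)$. Its Jacobian determinant has modulus $|\partial_tw_j\det D^2w_j|$, which is at most $(2/\lambda)^d$ on $\Gamma_j$. The area formula yields $|\Ball_\varrho|\,\theta/8\leq(2/\lambda)^d|\Gamma_j|$, as claimed.

\emph{Step 3. Counting.} At a point of $\Gamma_i\cap\Gamma_j$ we would have $|i-j|\,\|D^2\varphi\|=\|D^2w_i-D^2w_j\|\leq2/\lambda$. On $E_\varepsilon$, this is impossible for $i\neq j$. Thus the $\Gamma_j$ are disjoint subsets of $(0,T)\times\Ball_{R+1}$, and $Nc_0\leq T|\Ball_{R+1}|$. This contradicts the choice of $N$.
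\end{proof}

\subsection{Relaxed flows}
In this subsection the Borel drift $b$ is fixed, and $S=[0,T]\times\R^d\times\mathcal S^d_+$. For a test function $\varphi$, put
\[
\mathcal A\varphi(t,x,\alpha)=\partial_t\varphi+b\cdot\nabla\varphi+\tfrac12\alpha:D^2\varphi .
\]
Let $\Rel$ be the convex set of probabilities $m$ on $S$ whose time marginal is uniform and which satisfy $m(|b|+|\alpha|)<\infty$ and $m(\mathcal A\varphi)=0$ for all test functions. Apart from the integrability, these requirements amount to countably many equations
\begin{equation}\label{Count}
m(G)=0,\qquad G\in\mathcal G,
\end{equation}
where each $G$ is Borel and $|G|$ is bounded by a multiple of $1+|b|+|\alpha|$. In particular, $\Rel$ is a Borel subset of the Polish space $\mathcal P(S)$ of probabilities on $S$.

We write $m=\hat m(dt,dx)\,q^m(t,x,d\alpha)$ and $a^m(t,x)=\int\alpha\,q^m(t,x,d\alpha)$, with versions that are Borel in $(m,t,x)$. For $m\in\Rel$ we have $\hat m=T^{-1}dt\,\mu^m_t(dx)$, and $(\mu^m,b,a^m)$ is a flow. Let $\Rel_+$ be the Borel set of those $m\in\Rel$ for which this flow is non-degenerate. We call $m$ \emph{pure} if $q^m$ is $\hat m$-a.e. a Dirac mass.

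Finally, $\Dec(m)$ is the set of probabilities $\Pi$ on $\Rel$ with barycenter $\int\nu\,\Pi(d\nu)=m$. We often use the following observation: if $m$ is carried by a Borel set and $\Pi\in\Dec(m)$, then $\Pi$-a.e. $\nu$ is carried by the same set.

\begin{lemma}\label{Extreme}
1) If $m$ is an extreme point of $\Rel$, then $q^m$ is a Dirac mass $\hat m$-a.e. on $\{\det a^m>0\}$.\\
\indent 2) For every $m\in\Rel$, some $\Pi\in\Dec(m)$ is carried by the extreme points of $\Rel$.
\end{lemma}
\begin{proof}
1) The constants and the functions $\mathcal A\varphi$ span a dense subspace of $L^1(m)$. Otherwise, some non-zero $h\in L^\infty(m)$ with $|h|\leq1$ annihilates them. The probabilities $(1\pm h)m$ then annihilate every $\mathcal A\varphi$. Their time marginals are absolutely continuous and, by a cut-off in $x$, have zero derivative on $(0,T)$. So $(1\pm h)m\in\Rel$, which contradicts extremality.

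Fix $i,j$, and let $g=\alpha_{ij}-a^m_{ij}(t,x)$. Since $g$ and all $\mathcal A\varphi$ have mean zero, there are test functions with $\mathcal A\varphi_n\to g$ in $L^1(m)$. We integrate against $q^m$ and obtain
\begin{equation}\label{Small}
\partial_t\varphi_n+b\cdot\nabla\varphi_n+\tfrac12a^m:D^2\varphi_n\longrightarrow0\quad\text{in }L^1(\hat m).
\end{equation}
Consequently, along a subsequence, $\frac12(\alpha-a^m):D^2\varphi_n\to g$ in $L^1(q^m(t,x,\cdot))$ for $\hat m$-a.e. $(t,x)$. At almost every point where $\int|g|\,dq^m>0$, it follows that $\liminf_n\|D^2\varphi_n\|>0$.

Suppose that $\{\int|g|\,dq^m>0,\ \det a^m>0\}$ has positive measure. By inner regularity, there are $\lambda>0$, $n_0$ and a compact set $E\subset(0,T)\times\R^d$ of positive measure on which $a^m\geq\lambda I_d$ and $\|D^2\varphi_n\|\geq\lambda$ for all $n\geq n_0$. In view of \eqref{Small}, this contradicts Lemma \ref{Hess}. As $i,j$ are arbitrary, 1) follows.

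2) The probabilities on $\mathcal P(S)$ with barycenter $m$ form a closed and tight set, hence a compact one. On this set, $\Pi\mapsto\int|\nu(G)|\,\Pi(d\nu)$ is continuous for every $G\in L^1(m)$. Indeed, replacing $G$ by $G'\in C_b(S)$ changes this map by at most $m(|G-G'|)$. By \eqref{Count}, the non-empty set $\Dec(m)$ is therefore compact.

Let $J(\nu)=\sum_j2^{-j}\nu(g_j)^2$, where the $g_j$ are continuous, bounded by $1$, and separate measures. Choose $\Pi\in\Dec(m)$ maximizing $\int J\,d\Pi$. By measurable selection, we can write every non-extreme $\nu\in\Rel$ as $\frac12(\nu_1+\nu_2)$, with distinct $\nu_1,\nu_2\in\Rel$ depending measurably on $\nu$. Since $J$ is strictly convex, replacing each such $\nu$ by $\frac12(\delta_{\nu_1}+\delta_{\nu_2})$ would increase $\int J\,d\Pi$, unless these $\nu$ form a $\Pi$-null set.
\end{proof}

The extreme components of a non-degenerate flow may be degenerate, and Lemma \ref{Extreme} gives no information where they are. For this reason, the second assertion below is proved in stages, each of which preserves non-degeneracy.

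\begin{prop}\label{Decomp}
1) If $m\in\Rel$ is carried by $\{\det\alpha=0\}$, there is $\Pi\in\Dec(m)$ such that $\Pi$-a.e. $\nu$ satisfies $\det a^\nu=0$, $\hat\nu$-a.e.\\
\indent 2) If $m\in\Rel_+$, there is $\Pi\in\Dec(m)$ such that $\Pi$-a.e. $\nu$ is pure.
\end{prop}
\begin{proof}
1) Take $\Pi$ from Lemma \ref{Extreme}. Almost every $\nu$ is extreme and carried by $\{\det\alpha=0\}$. On $\{\det a^\nu>0\}$ we have $q^\nu=\delta_{a^\nu}$, so this set is $\hat\nu$-null.

2) Define
\[
\iota(\nu)=\inf_f\int\min\{1,|\alpha-f(t,x)|\}\,d\nu ,
\]
where $f$ ranges over the continuous matrix-valued functions. Borel functions give the same infimum, and $\iota(\nu)=0$ if and only if $\nu$ is pure. As an infimum of continuous affine maps, $\iota$ is Borel and satisfies
\begin{equation}\label{Jensen}
\int\iota\,d\Pi\leq\iota\Big(\int\nu\,\Pi(d\nu)\Big).
\end{equation}

\emph{Step 1. For $m\in\Rel_+$ and $\varepsilon\in(0,1)$, some $\Pi\in\Dec(m)$ is carried by $\Rel_+\cap\{\iota\leq\varepsilon\}$.} Consider the injective map $\Theta(t,x,\alpha)=(t,x,(1-\varepsilon)\alpha+\varepsilon a^m(t,x))$. The image measure $m'=\Theta_\#m$ defines the same flow as $m$, so $m'\in\Rel$. Let $\Pi'\in\Dec(m')$ be carried by extreme points. Almost every $\nu$ is carried by $\{\alpha\geq\varepsilon a^m(t,x),\ \det a^m(t,x)>0\}$. Hence it belongs to $\Rel_+$, and it is pure by Lemma \ref{Extreme}. Set
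\[
\tilde\nu=(1-\varepsilon)\,(\Theta^{-1})_\#\nu+\varepsilon\,\hat\nu(dt,dx)\,q^m(t,x,d\alpha).
\]
The $(t,x)$-marginal of $\tilde\nu$ is $\hat\nu$, and its mean matrix is $(a^\nu-\varepsilon a^m)+\varepsilon a^m=a^\nu$. So $\tilde\nu\in\Rel_+$. Since $(\Theta^{-1})_\#\nu$ is pure, $\iota(\tilde\nu)\leq\varepsilon$. Finally, $\int\tilde\nu\,\Pi'(d\nu)=(1-\varepsilon)m+\varepsilon m=m$. We take for $\Pi$ the law of $\tilde\nu$.

\emph{Step 2. Iteration.} By measurable selection, the $\Pi$ of Step 1 can be chosen as a universally measurable function of $m\in\Rel_+$. Using these kernels with $\varepsilon=2^{-n}$, we build an $\Rel_+$-valued Markov chain $(m_n)$ such that
\[
m_0=m,\qquad \iota(m_n)\leq2^{-n},\qquad\E[m_{n+1}\mid m_0,\dots,m_n]=m_n .
\]
The space $S$ is locally compact. Apply the martingale convergence theorem to $m_n(g)$, for $g$ in a countable dense subset of $C_0(S)$. We find that $m_n$ converges vaguely, a.s., to a sub-probability $m_\infty$ with $\E[m_\infty\mid m_0,\dots,m_n]=m_n$. In particular $\E[m_\infty]=m$, so $m_\infty$ is a.s. a probability that integrates $|b|+|\alpha|$.

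For $G\in\mathcal G$, the martingale $\E[m_\infty(G)\mid m_0,\dots,m_n]=m_n(G)$ vanishes and converges to $m_\infty(G)$. Thus $m_\infty\in\Rel$ a.s. By \eqref{Jensen}, $\E[\iota(m_\infty)]\leq\E[\iota(m_n)]\leq2^{-n}$ for every $n$. The law of $m_\infty$ is the required $\Pi$.
\end{proof}

A decomposition is turned into a process by drawing the component at time $0$.

\begin{lemma}\label{Glue}
Let $m\in\Rel$ and $\Pi\in\Dec(m)$. Assume that $\Pi$-a.e. $\nu$ satisfies $\rank a^\nu\leq r$, $\hat\nu$-a.e. Then \eqref{Track} has a solution for the flow $(\mu^m,b,a^m)$, with $r$-dimensional $W$. Moreover, there is an $\F_0$-measurable $\nu$ of law $\Pi$ such that $X(t)$ has conditional law $\mu^\nu_t$ given $\nu$, and $Z(t)Z(t)^*=a^\nu(t,X(t))$ a.e.
\end{lemma}
\begin{proof}
For $\nu\in\Rel$, Lemma \ref{Super} provides a law $P_\nu$ on $C([0,T];\R^d)$ for the flow $(\mu^\nu,b,a^\nu)$. The admissible pairs $(\nu,P_\nu)$ form a Borel set, since they are described by the occupation measure of $P_\nu$ and by countably many martingale identities. So we can select $P_\nu$ measurably.

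Equip $\Rel\times C([0,T];\R^d)$ with the probability $\Pi(d\nu)P_\nu(dX)$ and the filtration generated by $\nu$ and $X$. Then $X$ is an It\^o process with characteristics $b(t,X(t))$, $a^\nu(t,X(t))$. Let $Z(t)$ be a measurable $d\times r$ factor of the latter matrix, and represent the martingale part as $\int Z\,dW$. For bounded Borel $F$,
\[
\E\int_0^TF(t,X(t))dt=T\,m(F),\qquad \E\int_0^TF(t,X(t))Z(t)Z(t)^*dt=T\,m(F\alpha).
\]
These identities give \eqref{Track} for a.e. $t$. The equality of the laws extends to every $t$ by weak continuity.
\end{proof}

\section{\textbf{Q1.} Non-degenerate flows}\label{Sec4}
\begin{theorem}\label{ThOne}
Every non-degenerate flow in $\R^d$ is tracked by one Brownian motion.
\end{theorem}
\begin{proof}
Take a Borel spectral decomposition $a=\sum_i\lambda_ie_ie_i^*$ with unit vectors $e_i$, and put
\begin{equation}\label{Spec}
m=T^{-1}\bar\mu(dt,dx)\,q(t,x,d\alpha),\qquad q=\sum_{i=1}^d\frac{\lambda_i}{\tr a}\,\delta_{(\tr a)e_ie_i^*},
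\end{equation}
with $q=\delta_0$ where $a=0$. Then $a^m=a$, so $m\in\Rel_+$. Also, $m$ is carried by $\{\rank\alpha\leq1,\ \tr\alpha=\tr a(t,x)\}$. The pure components given by Proposition \ref{Decomp} are carried by the same set. Hence they satisfy $\rank a^\nu\leq1$ and $\tr a^\nu=\tr a$, $\hat\nu$-a.e. Lemma \ref{Glue} concludes the proof.
\end{proof}

When the laws live on a curved surface, the drift normal to the surface imposes linear constraints on the noise. For integers $k\geq1$ and $c\geq0$, let
\[
r(k,c)=\max\{r\leq k:\ r(r+1)/2\leq c+1\}.
\]

\begin{theorem}\label{ThGraph}
Let $d=k+c$ and $h\in C^{1,2}([0,T]\times\R^k;\R^c)$. Let $(\mu,b,a)$ be a flow such that each $\mu_t$ is carried by the graph of $h(t,\cdot)$, and the upper left $k\times k$ block $a'$ of $a$ is $\bar\mu$-a.e. invertible.\\
\indent 1) The flow is tracked by $r(k,c)$ Brownian motions.\\
\indent 2) For all $k$ and $c$, some flow of this type, with $b=0$, is not tracked by fewer.
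\end{theorem}
\begin{proof}
Write $r=r(k,c)$.

1) On the graph, we regard the coefficients as functions of $(t,y)\in[0,T]\times\R^k$. Let $b'$ consist of the first $k$ components of $b$, and let $\mu'_t$ be the projection of $\mu_t$ on $\R^k$. Let $J$ be the $d\times k$ Jacobian matrix of $y\mapsto(y,h(t,y))$. The process of Lemma \ref{Super} has the form $(Y,h(t,Y))$. So $(\mu',b',a')$ is a non-degenerate flow in $\R^k$, and It\^o's formula gives, a.e.,
\begin{equation}\label{Normal}
a=Ja'J^*,\qquad b_{k+j}=\partial_th_j+b'\cdot\nabla h_j+\tfrac12a':D^2h_j,\quad1\leq j\leq c .
\end{equation}
Consider the convex set
\[
K(t,y)=\big\{\alpha\in\mathcal S_+^k:\ (\alpha-a'):J^*J=0,\ \ (\alpha-a'):D^2h_j=0\text{ for }1\leq j\leq c\big\}.
\]
It contains $a'$, and it is compact because $J^*J\geq I_k$.

Suppose that $\alpha\in K(t,y)$ has rank $r'$, with $r'(r'+1)/2>c+1$. By counting dimensions, there is a symmetric $\Delta\neq0$, with range contained in that of $\alpha$, which is orthogonal to $J^*J$ and to all $D^2h_j$. Then $\alpha\pm s\Delta\in K(t,y)$ for small $s$. Hence the extreme points of $K(t,y)$ have rank at most $r$.

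It follows that $a'(t,y)$ is the mean of a probability $q(t,y,\cdot)$ on $K(t,y)\cap\{\rank\alpha\leq r\}$, which we select measurably. Apply Proposition \ref{Decomp}, 2) and Lemma \ref{Glue} in $\R^k$ to $T^{-1}dt\,\mu'_t(dy)\,q(t,y,d\alpha)$. We obtain a solution $(Y',Z')$ of \eqref{Track} for $(\mu',b',a')$, with $r$ Brownian motions and with $Z'Z'^*\in K(t,Y')$ a.e. By \eqref{Normal}, the process $X=(Y',h(t,Y'))$ has drift $b(t,X)$. Its noise coefficient $Z=JZ'$ satisfies $|Z|^2=a':J^*J=\tr a$ and $\E[ZZ^*\mid X]=a$.

2) Let $H_1,\dots,H_l$, with $l=r(r+1)/2-1\leq c$, be a basis of the traceless symmetric matrices supported on the first $r$ coordinates of $\R^k$. Put $h_j(y)=y^*H_jy$ for $j\leq l$, and $h_j=0$ otherwise. If $Y$ is a Brownian motion in $\R^k$, then $(Y,h(Y))$ is a martingale.

Any It\^o martingale with the same marginals stays on the graph of $h$. By It\^o's formula, the upper left $r\times r$ block of its noise covariance is orthogonal to every $H_j$, so it is a multiple of $I_r$. This block is not a.e. zero, because the first coordinate is not constant. So at least $r$ Brownian motions are needed.
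\end{proof}

\begin{remark}
One Brownian motion is still enough in codimension one. The first obstruction occurs in $\R^4=\mathbb C^2$, for $(Y,Y^2)$ with $Y$ a complex Brownian motion. The maximum of $r(k,c)$ over $k+c=d$ is the largest $r$ with $r(r+3)/2\leq d+1$, which is asymptotic to $\sqrt{2d}$.
\end{remark}

\section{\textbf{Q2.} Arbitrary flows}\label{Sec5}
In Theorem \ref{ThGraph}, each additional coordinate imposes one linear constraint on the noise. Without regularity, a single additional coordinate can impose all of them.

\begin{theorem}\label{ThAll}
1) Every flow in $\R^d$ is tracked by $\max\{1,d-1\}$ Brownian motions.\\
\indent 2) Let $d\geq2$. There are a square-integrable It\^o martingale $X$ in $\R^d$, with $X(0)=0$, and a compact set $K\subset[0,T]$, with $|K|\geq T/2$, having the following property. If an It\^o process with characteristics $(\beta,\alpha)$ has law $\PP_{X(t)}$ at every time $t$, then $\rank\alpha\geq d-1$, $dt\otimes d\PP$-a.e. on $K\times\Omega$.
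\end{theorem}

\begin{proof}
1) For $d=1$ this is Lemma \ref{Super}. For $d\geq2$, the measure $m$ in \eqref{Spec} is carried by $\{\det\alpha=0,\ \tr\alpha=\tr a(t,x)\}$. Proposition \ref{Decomp}, 1) gives components with $\rank a^\nu\leq d-1$ and $\tr a^\nu=\tr a$. We conclude by Lemma \ref{Glue}.

2) After a linear change of time, $T=1$. Let $k=d-1$. The first $k$ coordinates of $X$ will form a Brownian motion. The last one will store, at separated scales, a sequence of space-time harmonic functions of this Brownian motion.

\emph{Step 1. Scales.} Let $\Xi$ consist of the vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$, where $(e_i)$ is the canonical basis of $\R^k$. Let $(\xi_n)_{n\geq1}$ take each value in $\Xi$ infinitely often. Starting from $\tau_0=1/8$ and $\eta_1=1$, choose recursively a negative power of two $\tau_n$, and then $\eta_{n+1}$, so that
\begin{equation}\label{Scales}
\tau_n\leq2^{-n}\tau_{n-1},\qquad\gamma_n:=\eta_n\tau_n^{-1/4}\geq n\Big(1+\sum_{i<n}\gamma_i\Big),\qquad\eta_{n+1}=\frac{\eta_n\tau_n}{16}.
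\end{equation}
Note that $\tau_n\leq1/16$ and $\sum_{i>n}\eta_i\leq\eta_n\tau_n/8$ for $n\geq1$.

At level $n$, divide $[0,1]$ into slots of length $\tau_n$. Each slot consists of a \emph{window} of length $2^{-n-1}\tau_n$, followed by a closed \emph{active interval} of length $\ell_n=(1-2^{-n-1})\tau_n$. Every active interval of level $i<n$ is a union of slots of level $n$. Let $\mathcal I_n$ be the family of active intervals of level $n$ that are contained in an active interval of each lower level. The unions of these families decrease to a compact set $K$, and $|K|=\prod_n(1-2^{-n-1})\geq1/2$.

On an active interval $[s,s+\ell_n]$ of level $n$, define
\[
g_n(t,y)=\tau_n^{3/4}\,e^{(t-s)/(2\tau_n)}\cos\big(\xi_n\cdot y/\sqrt{\tau_n}\big).
\]
This function satisfies
\begin{equation}\label{gn}
\partial_tg_n+\tfrac12\Delta g_n=0,\qquad|g_n|\leq2\tau_n^{3/4}\leq\tfrac14,\qquad|\nabla g_n|\leq1,\qquad|D^2g_n|\leq2\tau_n^{-1/4}.
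\end{equation}
For $p\in\tau_n\mathbb Z\cap[-1,1]$, define the \emph{sheet} $S_n^p=p+(1-|p|)g_n$. We have $S_n^{\pm1}=\pm1$ and $\frac34\tau_n\leq S_n^{p+\tau_n}-S_n^p\leq\frac54\tau_n$.

\emph{Step 2. The martingale.} Let $(\bar W,W')$ be a Brownian motion in $\R^k\times\R$, with its augmented filtration $(\F_t)$. For each $n$, we construct slot by slot a martingale $M_n$ with values in $[-1,1]$ and $M_n(0)=0$.

Consider a slot with window $[s',s]$. The value $M_n(s')$ lies between two consecutive numbers of the form $S_n^p(s,\bar W(s))$. Use the increment $W'(s)-W'(s')$ to draw one of the two indices, called $p_n$, with probabilities such that
\[
\E\big[S_n^{p_n}(s,\bar W(s))\mid\F_{s'},\bar W(s)\big]=M_n(s').
\]
Set $M_n(t)=\E[S_n^{p_n}(s,\bar W(s))\mid\F_t]$ on the window, and $M_n(t)=S_n^{p_n}(t,\bar W(t))$ on the active interval. By \eqref{gn}, $M_n$ is a martingale.

Its increment over a slot is at most $6\tau_n^{3/4}$ in modulus, so $\E[M_n(1)^2]\leq36\tau_n^{1/2}$. Moreover, $|p_n|\geq1/2$ implies $|M_n(s)|\geq1/4$. Hence, on every active interval,
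\begin{equation}\label{Index}
\PP(|p_n|\geq1/2)\leq C\tau_n^{1/2}.
\end{equation}
Here and below, $C$ depends only on $d$. We define
\[
X=\Big(\bar W,\ \sum_{n\geq1}\eta_nM_n\Big).
\]
The last coordinate is a bounded martingale of a Brownian filtration. So $X$ is a square-integrable It\^o martingale.

\emph{Step 3. The marginals forbid a change of sheet.} Fix $I=[s,s+\ell_n]\in\mathcal I_n$. For a vector of indices $\mathbf p=(p_1,\dots,p_n)$, let
\[
H^{\mathbf p}=\sum_{i\leq n}\eta_iS_i^{p_i},\qquad F^{\mathbf p}=\big\{(t,y,z)\in I\times\R^k\times\R:\ |z-H^{\mathbf p}(t,y)|\leq\eta_n\tau_n/8\big\}.
\]
If $\mathbf p$ and $\mathbf p'$ first differ at the position $i$, then
\[
|H^{\mathbf p}-H^{\mathbf p'}|\geq\tfrac34\eta_i\tau_i-2\sum_{j>i}\eta_j\geq\tfrac12\eta_n\tau_n .
\]
So the finitely many closed sets $F^{\mathbf p}$ are pairwise disjoint. During $I$, the point $(t,X(t))$ stays in the set labelled by the indices drawn in Step 2.

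Now let $(Y,V)$ be any It\^o process in $\R^k\times\R$ with the same marginals as $X$, and with characteristics $(\beta,\alpha)$. Almost surely, $(t,Y(t),V(t))$ lies in $\bigcup_{\mathbf p}F^{\mathbf p}$ for all rational $t\in I$. By continuity, it stays in a single $F^{\mathbf p}$ throughout $I$. From now on, $\mathbf p$ denotes this random label. It is a function of $(Y(s),V(s))$, so it has the same law as the label of $X$, and \eqref{Index} holds for it. Writing $[\,\cdot\,]_I$ for the increment over $I$, we have
\begin{equation}\label{Band}
\big|[V-H^{\mathbf p}(\cdot,Y)]_I\big|\leq\eta_n\tau_n/4 .
\end{equation}

\emph{Step 4. The finest scale dominates.} Let $\E_s$ be the conditional expectation at time $s$ in the filtration of $(Y,V)$. Let $\alpha'$ be the upper left $k\times k$ block of $\alpha$, and put $R=1+|\beta|+|\alpha|$. By It\^o's formula and \eqref{gn},
\[
\big|\E_s[V]_I\big|\leq\E_s\int_IR\,dt,\qquad\big|\E_s[\eta_iS_i^{p_i}(\cdot,Y)]_I\big|\leq C\gamma_i\,\E_s\int_IR\,dt\quad(i<n).
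\]
Fix $\xi\in\Xi$, and consider only those $n\geq2$ for which $\xi_n=\xi$. Write $\tau=\tau_n$, $\ell=\ell_n$ and $\chi(t)=\cos(\xi\cdot Y(t)/\sqrt\tau)$. We isolate the term $i=n$ in \eqref{Band}, apply $\E_s$, and divide by $\gamma_n$. By \eqref{Scales}, this gives
\begin{equation}\label{First}
\tau(1-|p_n|)\,\big|e^{\ell/(2\tau)}\E_s[\chi(s+\ell)]-\chi(s)\big|\leq\tau^{5/4}+\frac Cn\,\E_s\int_IR\,dt .
\end{equation}
Put $v=\xi^*\alpha'\xi\geq0$ and $v_I=\ell^{-1}\E_s\int_Iv\,dt$. It\^o's formula for $e^{-v_I(s+\ell-t)/(2\tau)}\chi(t)$ yields
\begin{equation}\label{Second}
\tau\,\big|\E_s[\chi(s+\ell)]-e^{-v_I\ell/(2\tau)}\chi(s)\big|\leq\E_s\int_I\big(|v-v_I|+\sqrt\tau\,|\beta|\big)dt .
\end{equation}
We also have
\begin{equation}\label{Leb}
\sum_{I\in\mathcal I_n}\E\int_I|v-v_I|\,dt\longrightarrow0 .
\end{equation}
Indeed, this is clear for bounded continuous adapted processes $v$. These are dense among the progressively measurable elements of $L^1(dt\otimes d\PP)$, and the maps $v\mapsto\sum_Iv_I\one_I$ are contractions.

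The family $\mathcal I_n$ has at most $1/\tau$ members. Combining \eqref{First}, \eqref{Second} and \eqref{Leb}, we obtain
\begin{equation}\label{Third}
\sum_{I\in\mathcal I_n}\tau\,\E\Big[(1-|p_n|)\,|\chi(s)|\,\big|e^{(1-v_I)\ell/(2\tau)}-1\big|\Big]\longrightarrow0 ,
\end{equation}
where $s$ and $p_n$ depend on $I$.

\emph{Step 5. Conclusion.} The variable $\xi\cdot Y(s)/\sqrt\tau$ is centered Gaussian with variance $s/\tau$, and $s\geq\tau_1/4\geq\tau$. Hence $\PP(|\chi(s)|\leq\delta)\leq C\delta$ for all $\delta>0$. Since $\ell/\tau\geq3/4$, the integrand in \eqref{Third} is bounded below by a positive constant, depending only on $\delta$, on the event
\[
\{|p_n|<1/2,\ \ |\chi(s)|>\delta,\ \ |v_I-1|>\delta\}.
\]
With \eqref{Index}, it follows that $\limsup_n\sum_I\tau\,\PP(|v_I-1|>\delta)\leq C\delta$. By \eqref{Leb}, the subset of $K\times\Omega$ on which $|v-1|>2\delta$ has measure at most $C\delta$.

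Letting $\delta\downarrow0$, we get $\xi^*\alpha'\xi=1$ a.e. on $K\times\Omega$. This holds for every $\xi\in\Xi$. So $\alpha'=I_k$ there, and $\rank\alpha\geq d-1$.
\end{proof}

\begin{remark}
The freedom to choose the filtration cannot be removed from Theorem \ref{ThAll}, 1). The symmetric Walsh Brownian motion on three rays at angles $2\pi/3$ is a planar It\^o martingale. A continuous martingale with the same marginals is a non-trivial spider martingale issued from the origin. Such processes do not exist in Brownian filtrations, by \cite{Ts,BEKSY}.
\end{remark}

\section{\textbf{Q3.} Mean-field systems and the set-valued BSDE}\label{Sec6}
\subsection{Tracking by the linear system}
We say that \eqref{MF} \emph{follows} a flow if, on some filtered probability space, it has a solution with marginals $(\mu_t)$ and with $\E\int_0^T|u|^2dt<\infty$. A flow is \emph{square-integrable} if $\int|x|^2d\mu_0+\int|b|^2d\bar\mu<\infty$. Put $G_j=\binom{B_j}{D_j}\in\R^{2d\times n}$.

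\begin{prop}
1) Assume that $\rank G_1=\rank(G_1+G_2)=2d$. Then \eqref{MF} follows every non-degenerate square-integrable flow. If $d\leq2$, it follows every square-integrable flow.\\
\indent 2) If $d\geq3$, there is a square-integrable flow that is followed by no system \eqref{MF}.
\end{prop}
\begin{proof}
1) Take $(X,Z)$ from Theorem \ref{ThOne} or Theorem \ref{ThAll}, 1), and set
\[
F=\begin{pmatrix}b(\cdot,X)-A_1X-A_2\E[X]\\ Z-C_1X-C_2\E[X]\end{pmatrix},\qquad u=G_1^+(F-\E[F])+(G_1+G_2)^+\E[F],
\]
where $^+$ denotes a right inverse. Then $u$ is square-integrable and $G_1u+G_2\E[u]=F$.

2) Take the flow of the martingale in Theorem \ref{ThAll}, 2).
\end{proof}

\subsection{The curves of laws of the BSDE}
Let $B\in\R^{d\times d}$, and let $W$ be scalar. We consider
\begin{equation}\label{BSDE}
dY(t)=\big(A_1Y(t)+A_2\E[Y(t)]+B\,\E[Z(t)]\big)dt+Z(t)dW(t),\qquad\PP_{Y(T)}=\mu_T,
\end{equation}
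with $\E|Y(0)|^2+\E\int_0^T|Z|^2dt<\infty$. For deterministic $Z$, this is the equation of \cite[Section 5.4]{GLZ}. For random $Z$ we keep the expectation in the drift, since this term comes from $B_2\E[u]$. A solution on an arbitrary filtered probability space is called \emph{weak}.

\begin{theorem}\label{ThBSDE}
Let $(\mu_t)$ be a weakly continuous curve of laws with finite second moments. Consider the following statements.
\begin{enumerate}
\item[(i)] Some weak solution of \eqref{BSDE} satisfies $\PP_{Y(t)}=\mu_t$ for all $t$.
\item[(ii)] There are Borel functions $w(t,x)\in\R^d$ and $a(t,x)\geq w(t,x)w(t,x)^*$ such that $(\mu,b,a)$ is a flow for
$b(t,x)=A_1x+A_2\int x'\mu_t(dx')+B\int w(t,x')\mu_t(dx')$.
\end{enumerate}
Then (i) implies (ii). Conversely, (ii) implies (i) if $d\leq2$, or if the flow in (ii) is non-degenerate. For $d\geq3$ and any $A_1,A_2,B$, there is a curve that satisfies (ii) but not (i).
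\end{theorem}
\begin{proof}
Given (i), let $w$ and $a$ be the conditional expectations of $Z(t)$ and $Z(t)Z(t)^*$ given $Y(t)$. Then (ii) holds.

For the converse, let $\zeta$ have the law $\mathcal N(w,a-ww^*)$ at the point $(t,x)$. Let $q(t,x,\cdot)$ be the law of $\zeta\zeta^*$, and let $\bar w(t,x,\alpha)$ be a Borel version of the conditional mean of $\zeta$ given $\zeta\zeta^*=\alpha$. The measure $m=T^{-1}\bar\mu(dt,dx)\,q(t,x,d\alpha)$ belongs to $\Rel$, satisfies $a^m=a$, and is carried by $\{\rank\alpha\leq1,\ \bar w\bar w^*\leq\alpha\}$.

There is $\Pi\in\Dec(m)$ whose components satisfy $\rank a^\nu\leq1$. For $d=1$ we take $\Pi=\delta_m$. For $d=2$ we use Proposition \ref{Decomp}, 1), and in the non-degenerate case we use Proposition \ref{Decomp}, 2). Let $(Y,Z,W,\nu)$ be given by Lemma \ref{Glue}. Only the mean of $Z$ remains to be adjusted.

Put $w^\nu=\int\bar w\,dq^\nu$. By Jensen's inequality, $w^\nu(w^\nu)^*\leq a^\nu$. Hence $w^\nu(t,Y(t))=\pi(t)Z(t)$ for a progressively measurable $\pi$ with values in $[-1,1]$. Add to $\F_0$ an independent variable $U$, uniform on $[-1,1]$. Let $\sigma(t)=1$ if $U\leq\pi(t)$, and $\sigma(t)=-1$ otherwise. Then $\int\sigma\,dW$ is a Brownian motion, and replacing $(Z,W)$ by $(\sigma Z,\int\sigma\,dW)$ does not change $Y$. For a.e. $t$,
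\[
\E[\sigma(t)Z(t)]=\E[w^\nu(t,Y(t))]=\int w(t,x)\mu_t(dx).
\]
So \eqref{BSDE} holds.

Finally, let $d\geq3$, and let $X$ be the martingale of Theorem \ref{ThAll}, 2). The laws of $e^{tA_1}X(t)$ satisfy (ii) with $w=0$. If they satisfied (i), then $e^{-tA_1}Y(t)$ would have the marginals of $X$ and a noise of rank at most $1<d-1$. This is impossible.
\end{proof}

For Gaussian curves there is an explicit construction, which needs no change of filtration. As in \cite{GLZ}, let the filtration be generated by $W$ and by an independent atomless $\sigma$-field $\F_0$.

\begin{theorem}\label{ThGauss}
Let $\mu_t=\mathcal N(y(t),\Sigma(t))$, $t\in[0,T]$, with $\Sigma(0)$ invertible. Equation \eqref{BSDE} has a solution adapted to this filtration, with marginals $(\mu_t)$, if and only if $y$ and $\Sigma$ are absolutely continuous and, for some $z\in L^2([0,T];\R^d)$,
\begin{equation}\label{GaussCond}
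\dot y=(A_1+A_2)y+Bz,\qquad Q:=\dot\Sigma-A_1\Sigma-\Sigma A_1^*\geq zz^*\qquad\text{a.e.}
\end{equation}
\end{theorem}
\begin{proof}
The necessity follows from It\^o's formula, with $z=\E[Z]$ and $Q=\E[ZZ^*]$.

Conversely, \eqref{GaussCond} gives $\Sigma(t)\geq e^{tA_1}\Sigma(0)e^{tA_1^*}>0$. With $b=A_1x+A_2y+Bz$, the density $\rho$ of $\mu_t$ solves $\partial_t\rho=-\operatorname{div}(b\rho)+\frac12Q:D^2\rho$. For $\vartheta\in\R/\mathbb Z$, let $e(\vartheta)=\sqrt2\,(\cos2\pi j\vartheta)_{1\leq j\leq d}$ and
\[
\zeta(t,\vartheta)=z+(Q-zz^*)^{1/2}e(\vartheta),\qquad \Psi(t,\vartheta)=\int_0^\vartheta\big(\zeta\zeta^*(t,\vartheta')-Q(t)\big)d\vartheta'.
\]
The averages of $\zeta$ and $\zeta\zeta^*$ over the circle are $z$ and $Q$. In particular, $\Psi$ is periodic. Put $F=\Psi:D^2\rho/(2\rho)$, which is a quadratic polynomial in $x$. Consider the system
\[
dY(t)=b(t,Y(t))dt+\zeta(t,\vartheta(t))dW(t),\qquad d\vartheta(t)=F(t,Y(t),\vartheta(t))dt,
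\]
where $(Y(0),\vartheta(0))$ is $\F_0$-measurable with law $\mu_0\otimes d\vartheta$.

The coefficients are locally Lipschitz, with constants that are integrable in time for the drift and square-integrable for the noise. There is no explosion, because $b$ is affine and $\sup_\vartheta|\zeta|\in L^2$. So there is a strong solution, and it is pathwise unique.

By the definition of $F$, we have $\frac12\zeta\zeta^*:D^2\rho-\partial_\vartheta(F\rho)=\frac12Q:D^2\rho$. Therefore $\mu_t\otimes d\vartheta$ solves the Fokker--Planck equation of the system. We apply Lemma \ref{Super}, with the circle embedded in $\R^2$, and then uniqueness in law. It follows that $(Y(t),\vartheta(t))$ has law $\mu_t\otimes d\vartheta$ for all $t$. Thus $Z(t)=\zeta(t,\vartheta(t))$ has mean $z(t)$, and $(Y,Z)$ solves \eqref{BSDE}.
\end{proof}

\begin{remark}
A deterministic integrand forces $Q=zz^*$, which has rank at most one. Random integrands replace this equality by an inequality. If $\Sigma(0)$ is singular, \eqref{GaussCond} remains necessary. By Theorem \ref{ThBSDE}, with $w=z$ and $a=Q$, it is then sufficient for a weak solution when $d\leq2$ or $Q$ is a.e. invertible.
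\end{remark}

\section{Conclusions}
In the weak formulation, a scalar noise tracks exactly every non-degenerate flow of laws with integrable coefficients. For arbitrary flows in $\R^d$, the optimal number of Brownian motions is $\max\{1,d-1\}$. Hence the scalar noise of \cite{GLZ} is no restriction for tracking in dimensions one and two, and it becomes one from dimension three on. Two questions remain open here. We do not know whether every uniformly elliptic flow can be tracked by a process adapted to $\F_0$ and to the scalar Brownian motion. Nor do we have a formula for the least number of Brownian motions needed by a given degenerate flow.

\end{document}
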